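# The Price of Locality: Monotone Supervised Similarity Can Nearly Square the Dimension of Personalized Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention lasso and local linear forests fit a separate model at each query, weighting the data by a similarity learned from the responses. We ask whether a good enough similarity lets such a method pay only for the features that matter to each individual. For similarities that are monotone in each feature, the worst-case answer is no.

Take uniform features, Gaussian noise, and an $\alpha$-smooth regression function whose gradient is continuous and has at most $s$ nonzero entries at every point. For large $s$ and $p=s^2$ features, local linear regression with a symmetric convex penalty has worst-case risk at least of order $n^{-2\alpha/(2\alpha+\kappa)}$, where $\kappa\ge cs^2/\log s$. This holds even if the similarity is designed with full knowledge of the regression function, provided it is independent of the fitting sample and the tuning does not see the noise. It also holds for softmax forest weights learned on the same sample, with arbitrary tuning, if the neighborhoods are not too small.

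For a single oracle tree with polynomial leaves of sufficient degree, the exact rate has $\kappa=s(s+1)/2$ for every $s$. In contrast, a *signed* combination of local regressions attains $\kappa=s$, up to a factor $\log(pn)$.

## 1 Introduction

Suppose each of three features has some "ordinary" ranges and some "marked" ranges. Let $\varphi_0$ and $\varphi_1$ be smoothed indicators of the two kinds, with disjoint supports, and let the mean response be

$$
f(x)=\varphi_1(x_1)\varphi_0(x_2)+\varphi_1(x_2)\varphi_0(x_3)+\varphi_1(x_3)\varphi_0(x_1).\tag{1}
$$

No two terms are active together, so everyone's local model has at most two features. Now take an individual whose three features are all ordinary. Neighbors who match on two features can still have an active term through the third. To find people who share this individual's model, we must match on all three.

Thus the number of features in a personalized model can be smaller than the number needed to decide who is similar. This matters for the *attention lasso* of Craig, Chatterjee and Tibshirani (2025), which learns a similarity with a random forest and fits a weighted lasso at each query. Their aim is to adapt to subgroups that have not been specified in advance. Their theory assumes that all subgroups have the same support, and lists differing supports among the cases it does not cover.

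One might expect that differing supports only call for a better similarity, or for local slopes that correct an impure neighborhood. We show that neither is enough. We work with uniform features, Gaussian noise, and smooth regression functions whose gradient is $s$-sparse everywhere. We say that a worst-case risk of order $n^{-2\alpha/(2\alpha+\kappa)}$ has *effective dimension* $\kappa$. There are three results.

1. For large $s$ and $p=s^2$, penalized local polynomial regression of fixed degree has effective dimension at least of order $s^2/\log s$. This covers oracle procedures with any monotone similarity, and same-sample forest procedures whose neighborhoods are not too small (Theorem 6.1).
2. For every $s$ and fixed $p\ge s(s+1)/2$, the best oracle tree with polynomial leaves of sufficient degree has effective dimension exactly $s(s+1)/2$ (Theorem 6.2). For such degrees, the oracle bound in the first result is therefore sharp up to a factor of order $\log s$.
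3. A signed combination of local regressions has effective dimension $s$, up to a factor $\log(pn)$ in the risk. For $\alpha>1$ it also recovers the signs of all sufficiently large local coefficients, at all queries at once (Theorem 6.3).

Section 2 defines the procedures and Section 3 gives examples. Sections 4 and 5 cover background and related work. Section 6 states the theorems, and Section 7 discusses them. The proofs are in Appendix A.

## 2 Local regression with supervised similarity

### 2.1 General procedure

The data are $(X_i,Y_i)_{i\le n}$, with $X_i\in[0,1]^p$ and $Y_i=f(X_i)+\xi_i$. A *similarity* for a query $x$ is a Borel function $K:[0,1]^p\to[0,\infty)$.

We call $K$ *monotone* if $K(y')\ge K(y)$ whenever each $y'_j$ lies between $x_j$ and $y_j$. That is, moving a feature toward the query never reduces similarity. We call $K$ a *box mixture* if $K(y)=\mathbb P(y\in B)$ for a random axis-parallel box $B$ containing $x$. A box mixture is monotone, and its *size* is $\sum_iK(X_i)$.

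Local models belong to $\mathcal P(r,d)$, the polynomials of degree at most $r$ that involve at most $d$ features. Taking $d=p$ puts no limit on the support. We consider two kinds of procedure.

**Oracle procedures.** Choose any monotone $K$ independently of the training sample. It may depend on $f$, on $x$, and on separate data. Set $w_i=\Psi(K(X_i))$, with $\Psi\ge0$ nondecreasing, and minimize

$$
\tfrac12\sum_iw_i\{Y_i-Q(X_i)\}^2+J(Q)\tag{2}
$$

over polynomials of degree at most $r$ in a chosen set of at most $d$ features. The penalty $J$ is closed, convex and even, takes values in $[0,\infty]$, and has $J(0)=0$. Ties go to the coefficient vector of smallest Euclidean norm.

The prediction is $Q(x)$, or a convex combination of $Q(x)$ with one unweighted fit of the same kind. The map $\Psi$, the feature sets, the penalties and the mixing coefficient may depend on anything except the noise $\xi$.

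**Same-sample procedures of size $\ell$.** The prediction is any convex combination of values $Q(x)$, where each $Q\in\mathcal P(r,d)$ satisfies

$$
\sum_iK(X_i)\{Y_i-Q(X_i)\}^2\le\sum_iK(X_i)Y_i^2\tag{3}
$$

for some box mixture $K$ of size at least $\ell$. Here every choice may depend on all the data and on $f$. Inequality (3) holds for any penalized least squares fit whose penalty is smallest at zero.

### 2.2 Signed attention

Throughout, $m=s(s+1)/2$ and $k=\lceil\alpha\rceil-1$. The following procedure allows negative mixing coefficients.

> **Algorithm 1: Signed attention**
>
> **Input:** training data, a query $x$, $s$, $k$, and a partition of $[0,1]$ into $N$ equal cells.
> **Output:** a prediction $\hat f(x)$.
>
> 1. **Fit the heads.** For each feature set $E$ with $|E|\le s$, take the observations that share a cell with $x$ in every feature of $E$. Fit to them a least squares polynomial of degree at most $k$ in those features. Let $\hat e_E$ be its value at $x$.
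> 2. **Combine with signs.** For $|R|\le2m$, set
> $$\hat u_R=\sum_{D\subseteq R,\ |D|\le s}\ \sum_{E\subseteq D}(-1)^{|D\setminus E|}\,\hat e_E .$$
> 3. **Select features.** Choose $\hat R$ with $|\hat R|\le m$ to minimize $\max_{|R'|\le m}|\hat u_{\hat R\cup R'}-\hat u_{\hat R}|$. Return $\hat f(x)=\hat u_{\hat R}$.

**Remark 2.1 (Computation).** For fixed $s$ and $k$, the cost is polynomial in $n$ and $p$. The algorithm is meant to show what is statistically possible, and we have not optimized it.

## 3 Examples

### 3.1 Attention lasso

Let $S(x,y)$ be the fraction of trees in a forest that put $x$ and $y$ in the same leaf. Softmax weights at inverse temperature $\beta$ are proportional to

$$K(y)=\exp[-\beta\{1-S(x,y)\}].$$

This is a box mixture. Draw a Poisson$(\beta)$ number of trees with replacement and intersect their leaves containing $x$. By the Poisson generating function, the resulting box contains $y$ with probability $K(y)$.

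The size is at least $ne^{-\beta}$. Hence attention lasso is a same-sample procedure of that size, with $r=1$ and $d=p$. This is true for any axis-parallel forest, any cross-validated penalty, and any blend with the global lasso. The algorithm as stated by Craig et al. has $\beta=1$.

### 3.2 Other weights

Uniform weights on a tree node form a box mixture whose size is the node count. The usual forest weights also form one, when all training points in each leaf are counted. Their size is the harmonic mean of the leaf counts.

Oracle procedures include nearest neighbors in any feature-weighted $\ell_q$ distance, and nearest neighbors in forest proximity, when the feature weights or the forest come from separate data.

### 3.3 Personalized sparsity

Let $\psi_1,\ldots,\psi_G$ be smooth functions of $x_1$ with disjoint supports, and let each smooth $f_g$ use its own $s-1$ features. Then $\sum_g\psi_g(x_1)f_g(x)$ has an $s$-sparse gradient everywhere, however large $G$ is. Example (1) shows that no common gating feature is needed.

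## 4 Background: certificates and unambiguous rules

In query complexity, a *certificate* for an input is a set of coordinates whose values there determine the function. A family of rules is *unambiguous* if no input satisfies two of them. Even when each rule reads only $s$ coordinates, certifying that no rule applies can take order $s^2$ coordinates. Balodis et al. (2021) proved this up to logarithms, and Pabbaraju (2026) removed the logarithms.

Smoothing an unambiguous family gives a function with sparse gradient, and a pure neighborhood plays the role of a certificate. This alone gives no lower bound for local linear regression. Its equivalent kernel can be negative, so an oracle might arrange for the bias of an impure neighborhood to cancel.

Our main step rules this out. We construct a function that equals one near the query, yet is nearly orthogonal to every local model on every large monotone neighborhood.

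## 5 Related work

### 5.1 Supervised neighborhoods

Lin and Jeon (2006) interpreted forests as adaptive nearest neighbors. Bloniarz et al. (2016) and Friedberg et al. (2021) combined forest weights with local linear fits. Craig et al. (2025) added sparsity, softmax weights and blending. Xu, Ghosh and Tan (2026) showed that empirical-risk-minimizing trees are nearly minimax for functions that are sparse on each cell of a partition. Our class specifies no partition.

### 5.2 Lower bounds for local methods

Tan, Agarwal and Yu (2022) showed that honest leaf-averaging trees cannot exploit additivity, and pay for all $s$ active features. Bettinger, Portier and Saumard (2025) showed that badly shaped cells make local averages suboptimal. In our results the effective dimension *exceeds* the number of features active at any point. The bounds also allow oracle neighborhoods, polynomial fits and penalties.

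### 5.3 Sparse nonparametric regression

With $s$ known features, the minimax risk has order $n^{-2\alpha/(2\alpha+s)}$ (Stone, 1982). With one unknown support shared by everyone, local methods retain this exponent in fixed dimension (Lafferty and Wasserman, 2008; Bertin and Lecué, 2008). The loss studied here therefore comes from personalizing the support. Step 2 of Algorithm 1 is the ANOVA decomposition of Hoeffding (1948), truncated at order $s$.

## 6 Theory

**Data model.** Fix $\alpha\ge1$ and $L,\sigma>0$.

- **(A1) Design and noise.** The $X_i$ are independent and uniform on $[0,1]^p$. The $\xi_i$ are independent $N(0,\sigma^2)$ variables, independent of the design.
- **(A2) Smoothness.** The function $f$ is $C^1$. Its partial derivatives of orders $0$ through $k$ are bounded by $L$, and those of order $k$ are $(\alpha-k)$-Hölder with constant $L$.
- **(A3) Personalized sparsity.** At every point, $\nabla f$ has at most $s$ nonzero entries.

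Let $\mathcal F_s$ be the class defined by (A2) and (A3). Risk means $\mathbb E\int(\hat f-f)^2$. In the first two theorems all parameters except $n$ are fixed, and constants may depend on them.

**Theorem 6.1 (The price of locality).** *Assume (A1). Let $r\ge0$ and $1\le d\le p$, and put*

$$
b=5+\lceil r\log_2(8d)\rceil,\qquad \kappa=\frac b4\Big\lfloor\frac s{6b}\Big\rfloor^2,\qquad \delta_n=n^{-\alpha/(2\alpha+\kappa)} .
$$

*Suppose $s\ge6b$ and $p\ge s^2$. There are $c,C>0$ and, for all large $n$, a function $f_n\in\mathcal F_s$ and a query set $H_n$ of volume at least $c$, such that the following hold when $f=f_n$.*

1. *For every oracle procedure and every $x\in H_n$,*
$$\mathbb P\{|\hat f(x)-f(x)|\ge c\delta_n\}\ge1/3.$$
2. *With probability at least $1-2/n$, every same-sample procedure of size at least $C\delta_n^{-2}\log n$ has $|\hat f(x)-f(x)|\ge c\delta_n$ at every $x\in H_n$.*

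*In both cases the risk is at least of order $n^{-2\alpha/(2\alpha+\kappa)}$. If all the fits are plain weighted averages, the conclusions also hold with $\kappa=2s-1$, for every $s\ge2$ and $p\ge2s-1$.*

We have $\kappa\ge s^2/(576b)$. For fixed $r\ge1$ and $d=p=s^2$, this is of order $s^2/\log s$. For $r=0$ it is of order $s^2$.

Up to its logarithm, the size condition asks for as many observations as a plain average needs to reach accuracy $\delta_n$. By Section 3.1, attention lasso satisfies it for large $n$ whenever $\beta\le\beta_0\log n$ with $\beta_0<\kappa/(2\alpha+\kappa)$.

An *oracle tree procedure* chooses a finite axis-parallel tree using $f$ but not the sample. In each leaf it fits one polynomial by (2), with unit weights on that leaf and $d\ge s$.

**Theorem 6.2 (Exact rate for trees).** *Assume (A1), $s\ge1$, $p\ge s(s+1)/2$ and $r\ge k$. Then*

$$
\sup_{f\in\mathcal F_s}\ \inf_{\text{oracle tree procedures}}\mathbb E\int(\hat f-f)^2\ \asymp\ n^{-2\alpha/\{2\alpha+s(s+1)/2\}} .
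$$

When $p=s(s+1)/2$, this is the rate with no sparsity assumption at all.

**Theorem 6.3 (Signed attention).** *Assume (A1)–(A3), with $p$ arbitrary. There are $c,C>0$, depending only on $(s,\alpha,L,\sigma)$, with the following property. Suppose $n\ge2$ and $\rho=\log(pn)/n\le c$, and take $N=\lceil\rho^{-1/(2\alpha+s)}\rceil$. With probability at least $1-1/n$, Algorithm 1 satisfies*

$$
\sup_x|\hat f(x)-f(x)|\le C\rho^{\alpha/(2\alpha+s)} .
$$

*If $\alpha>1$, then on the same event thresholded finite differences of $\hat f$ give slopes $\hat\beta_j(x)$ such that, for all $x$ and $j$:*

- *$\hat\beta_j(x)=0$ whenever $\partial_jf(x)=0$;*
- *$\operatorname{sgn}\hat\beta_j(x)=\operatorname{sgn}\partial_jf(x)$ whenever $|\partial_jf(x)|>C\rho^{(\alpha-1)/(2\alpha+s)}$.*

## 7 Discussion

Under (A1)–(A3), letting each individual have a different support costs at most a logarithmic factor in risk. The larger cost comes from requiring a prediction to be fitted to similar individuals. In the settings of Theorems 6.1 and 6.2, better similarity learning cannot remove this cost, because the similarity may already use the true regression function.

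The heads of signed attention are themselves ordinary local regressions. For large $s$, Theorem 6.1 shows that every convex combination of them is polynomially suboptimal in the worst case. Theorem 6.3 shows that a signed combination is nearly optimal. This suggests that methods which blend local and global fits could benefit from intermediate neighborhoods and negative coefficients. Whether they do at practical sample sizes is an empirical question.

## Appendix A: Proofs

### A.1 Overview and foundations

Sections A.2–A.5 prove Theorem 6.1. Section A.6 gives two structural facts used for the upper bounds, and Sections A.7 and A.8 prove Theorems 6.2 and 6.3.

Write $|A|$ for volume, $N_n(A)$ for the sample count, and $Q_i=Q(X_i)$, with the same convention for other functions. We use two standard tools.

**Relative VC inequality** (Boucheron et al., 2005, Theorem 5.1). For a fixed class of sets of VC dimension at most $v$, with probability at least $1-1/n$, every member $F$ satisfies

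$$
\big|N_n(F)-n|F|\big|\le C_v\big(\sqrt{n|F|\log n}+\log n\big).\tag{4}
$$

**Remez inequality** (Brudnyi and Ganzburg, 1973). If $Q$ has degree at most $r$, $B\subset\mathbb R^j$ is a box, and $F\subseteq B$ has positive volume, then

$$
\sup_B|Q|\le(4j|B|/|F|)^r\sup_F|Q|.\tag{5}
$$

### A.2 Templates

Consider a polynomial $G(u,v)$ in $u,v\in\mathbb R^p$ whose monomials have degree at most one in each pair $(u_j,v_j)$. Call it a *$(\kappa,\varepsilon)$-template* if:

- **(T1)** Whenever smooth $\varphi_0,\varphi_1$ have disjoint closed supports, the function $y\mapsto G(\varphi_0(y),\varphi_1(y))$ has an $s$-sparse gradient. Here $\varphi_0,\varphi_1$ act coordinatewise.
- **(T2)** The profile $P(\theta)=G(\mathbf 1,\theta)$ maps $\{0,1\}^p$ into $[0,1]$ and has $P(0)=1$. Also, $P(\theta)\le\varepsilon$ if $\theta$ has fewer than $\kappa$ zeros.

**Lemma A.1.** *With the parameters of Theorem 6.1, there is a $(\kappa,2^{-b})$-template. For $p\ge2s-1$, there is a $(2s-1,\,1-\frac1{2s-1})$-template.*

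*Proof.* Say that two monomials *conflict* if, for some $j$, one contains $u_j$ and the other contains $v_j$. After the substitution in (T1) they have disjoint closed supports. So a constant plus a combination of pairwise conflicting monomials of degree at most $w$ yields a $w$-sparse gradient.

*The second template.* With indices modulo $2s-1$, take
$$G=1-\frac1{2s-1}\sum_jv_j\,u_{j+1}\cdots u_{j+s-1}.$$
The monomials conflict pairwise, and $P(\theta)$ is the fraction of zeros among these $2s-1$ coordinates.

*Conflicting monomials.* For the first template we use the bucket construction of Pabbaraju (2026), and include its verification. Let $q=\lfloor s/(6b)\rfloor$ and index $q^2$ coordinates by $(a,i)\in[q]^2$, calling $a$ the bucket. Give each unordered pair $\{a,a'\}$ an ordering $\pi_{aa'}$ of $[q]$. For $U\subseteq[q]$ with $|U|\ge q/2$, let $t_{aa'}(U)$ be the first position in that ordering occupied by an element of $U$. Define

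$$
T_{a,U}=\prod_{i\in U}v_{a,i}\ \prod_{i\notin U}u_{a,i}\ \prod_{a'\ne a}\ \prod_{t\le t_{aa'}(U)}u_{a',\pi_{aa'}(t)} .
$$

Two such monomials with the same $a$ conflict inside that bucket. If $a\ne a'$ and $t=t_{aa'}(U')\le t_{aa'}(U)$, then $T_{a,U}$ and $T_{a',U'}$ conflict at $(a',\pi_{aa'}(t))$. Hence all pairs conflict.

Choose the orderings independently and uniformly. For fixed $(a,U)$, the $q-1$ positions $t_{aa'}(U)$ are independent and dominated by geometric variables of mean two. By Hoeffding's inequality, their sum exceeds $5q$ with probability at most
$$\mathbb P\{\mathrm{Bin}(5q,\tfrac12)\le q-2\}\le e^{-0.9q-2.4}.$$
Since $q2^qe^{-0.9q-2.4}<1$, some choice gives every monomial degree at most $6q$.

*Signed coefficients.* On $\{0,1\}^q$, expand
$$\mathbf 1\Big\{\sum_i\theta_i\ge q/2\Big\}=\sum_Uc_U\prod_{i\in U}\theta_i.$$
Möbius inversion gives $c_U=0$ for $|U|<q/2$. Put $G_1=1-q^{-1}\sum_{a,U}c_UT_{a,U}$. Its profile is the fraction of buckets containing more than $q/2$ zeros. This equals one at $\theta=0$, and is at most $2z/q^2$ when $\theta$ has $z$ zeros.

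*Amplification.* Let $G$ be the product of $b$ copies of $G_1$ on disjoint coordinates. It uses $bq^2\le p$ coordinates, and its gradient sparsity is at most $6qb\le s$. If there are $z<\kappa=bq^2/4$ zeros in total, the arithmetic–geometric mean inequality bounds its profile by $\{2z/(bq^2)\}^b\le2^{-b}$. ∎

### A.3 The hard function

Fix a $(\kappa,\varepsilon)$-template. Fix smooth $\psi_0,\psi_1\ge0$ on $[0,1]$ with disjoint closed supports and integral one, such that $\psi_0=1$ near both endpoints.

Let $h=1/\lceil n^{1/(2\alpha+\kappa)}\rceil$, and let $M\ge2$ be an integer constant chosen below. Divide $[0,1]$ into periods of length $h$, and each period into $M^2$ equal slots. The first $M$ slots of a period form its *plateau*, where we set $\varphi_0=1$ and $\varphi_1=0$. On every other slot, let $\varphi_0,\varphi_1$ be $\psi_0,\psi_1$ with the argument rescaled to that slot. Put

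$$g(y)=G(\varphi_0(y),\varphi_1(y)).$$

Then $\|g\|_\infty+1\le G_0$ for a constant $G_0$ independent of $M$ and $n$.

Let $H_n$ consist of the points with every coordinate in the middle third of a plateau. Its volume is $(3M)^{-p}$, and $g=1$ there. For $x\in H_n$, let $\theta_j(y)$ be zero if $y_j$ is in the plateau of $x_j$, and one otherwise. The set

$$T_x=\{y:\theta(y)\text{ has at least }\kappa\text{ zeros}\}$$

has volume at most $2^ph^\kappa$. Call a set *monotone about $x$* if its indicator is a monotone similarity, and write $\Gamma=(8d)^r$.

**Lemma A.2.** *Let $x\in H_n$, let $A$ be monotone about $x$, and let $Q\in\mathcal P(r,d)$. For all real $t$,*

$$
\Big|\int_{A\cap\{Q>t\}}\{g(y)-P(\theta(y))\}\,dy\Big|\le\frac{C|A|}M,\tag{6}
$$

*where $C$ does not depend on $M$ or $n$. Moreover,*

$$
\big|A\cap\{Q^2\ge Q(x)^2/\Gamma^2\}\big|\ge|A|/2.\tag{7}
$$

*Proof.* Let $I$ be an interval containing $x_j$. We claim that the integrals of $\varphi_0-1$ and $\varphi_1-\theta_j$ over any subinterval of $I$ are at most $C|I|/M$ in absolute value.

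Both functions vanish on the plateau of $x_j$, so we may assume $|I|\ge h/(3M)$. Complete slots outside plateaus contribute zero. At most two partial slots contribute $Ch/M^2\le3C|I|/M$. Other plateaus meet $I$ only if $|I|\ge h/2$, and then occupy length at most $(|I|/h+2)h/M\le5|I|/M$. This proves the claim.

In each monomial of $G$, replace $\varphi_0$ by $1$ and $\varphi_1$ by $\theta_j$, one coordinate at a time. This turns $g$ into $P\circ\theta$. A line in direction $j$ meets $A$ in the empty set or in an interval containing $x_j$. It meets $\{Q>t\}$ in at most $r+1$ intervals. The other factors of the monomial are bounded and constant on the line. The claim and Fubini's theorem give (6).

For (7), fix all coordinates outside a set of $d$ features containing those used by $Q$. The resulting slice of $A$ is star-shaped about the projection of $x$. Under the uniform law on the slice, conditionally on the ray, the relative radius has density $dt^{d-1}\le d$ on $[0,1]$.

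Along a ray, $Q$ is a polynomial in $t$ with value $Q(x)$ at zero. By (5) with $j=1$, the set of $t$ where $|Q|<|Q(x)|/\Gamma$ has length at most $1/(2d)$. It therefore has probability at most $1/2$. ∎

### A.4 Large neighborhoods are blind

Fix $\varepsilon'>\varepsilon$. Call weights $w_i\ge0$ with total $W$ *blind at $x$* if, for every $Q\in\mathcal P(r,d)$,

$$
W\,Q(x)^2\le4\Gamma^2\sum_iw_iQ_i^2,\qquad
\Big|\sum_iw_ig_iQ_i\Big|\le\varepsilon'\Big(W\sum_iw_iQ_i^2\Big)^{1/2}.\tag{8}
$$

By Cauchy–Schwarz, nonnegative mixtures of blind weights are blind.

**Lemma A.3.** *There are constants $M$ and $C_1$ such that the following holds with $n_0=C_1\delta_n^{-2}$. Let $\mathcal C$ be a nonrandom class of sets of bounded VC dimension. For large $n$, with probability at least $1-1/n$, the weights $\mathbf 1_A(X_i)$ are blind at $x$ whenever $x\in H_n$, $A\in\mathcal C$ is monotone about $x$, and $N_n(A)\ge n_0$.*

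*Proof.* Apply (4) to all sets $A\cap E\cap F$. Here $A\in\mathcal C$, the set $E$ is defined by one polynomial inequality of degree at most $2r$, and $F$ is a box or a superlevel set of $g$. The superlevel sets are nested, so this class has bounded VC dimension.

Write $W=N_n(A)$. Since $n_0$ is a positive power of $n$, we have, uniformly over $W\ge n_0$,

$$
n|A|=(1+o(1))W,\qquad N_n(A\cap E\cap F)=n|A\cap E\cap F|+o(W).\tag{9}
$$

By (7), at least $W/4$ sample points in $A$ have $Q_i^2\ge Q(x)^2/\Gamma^2$. This is the first inequality in (8).

For the second, write
$$g=e+(P\circ\theta)\mathbf 1_{T_x^c}.$$
The last term lies in $[0,\varepsilon]$ and is constant on each of $3^p$ boxes, and $|e|\le G_0$. Also $g=-G_0+\int_{-G_0}^{G_0}\mathbf 1\{g>t\}\,dt$. Thus (9) transfers integrals of $e$ to sample sums. Using (6) and $nh^\kappa\le\delta_n^{-2}$, we get

$$
\Big|\sum_{X_i\in A,\ \pm Q_i>t}e_i\Big|\le\Big(\frac CM+\frac{2^p}{C_1}+o(1)\Big)W\le\eta W,
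$$

where $\eta>0$ is as small as we wish once $M$ and $C_1$ are large.

Let $V^2=\sum_{X_i\in A}Q_i^2$. For $t>0$, the same sum is at most $G_0V^2/t^2$ in absolute value. Integrating over $t$ for both signs gives

$$
\Big|\sum_{X_i\in A}e_iQ_i\Big|\le2\int_0^\infty\min\Big(\eta W,\frac{G_0V^2}{t^2}\Big)dt=4\sqrt{\eta G_0W}\,V .
$$

The remaining part of $g$ contributes at most $\varepsilon\sqrt W\,V$. Choose $\eta$ so that $4\sqrt{\eta G_0}\le\varepsilon'-\varepsilon$. ∎

### A.5 Proof of Theorem 6.1

Use the first template of Lemma A.1 and take $\varepsilon'=2^{1-b}$, so that $\Gamma\varepsilon'\le1/16$. Set $f=ag$ with $a=c_0\delta_n$. The function $g$ is a fixed smooth periodic function of $y/h$, and $\delta_n\le(2h)^\alpha$. For a small constant $c_0$, therefore,

$$
f\in\mathcal F_s,\qquad n_0\|f\|_\infty^2\le\sigma^2/16,\qquad f=a\ \text{ on }H_n.\tag{10}
$$

**Oracle procedures.** Fix $x\in H_n$ and condition on any separate data. The sets $\{K\ge t\}$ are nested and monotone about $x$, and they include the whole cube. Condition also on a design for which Lemma A.3 holds for this class.

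The vector $w$ is a nonnegative combination of the sample indicators of these sets. Split it as $w=w'+w''$, where $w'$ collects the sets with at least $n_0$ points. Then $w'$ is blind. By nesting, $w''$ has fewer than $n_0$ nonzero entries.

Define $v_i=f_iw_i''/w_i$, with $0/0=0$, and put $\tilde\xi=\xi+v$. By (10), $\|v\|_2\le\sigma/4$. The laws of $\xi$ and $\tilde\xi$ are therefore within $1/8$ in total variation.

Regard the prediction at $x$ as a function $\Phi$ of the response vector. It is odd, because the penalties are even. Hence

$$
\mathbb P\{\Phi(\tilde\xi)\le0\}\ge\mathbb P\{\Phi(\xi)\le0\}-\tfrac18\ge\tfrac38.\tag{11}
$$

Let $Z$ be the difference between the weighted fits to $Y$ and to $\tilde\xi$. The optimality conditions for (2) and convexity of $J$ give

$$
\sum_iw_iZ_i^2\le\sum_iw_i(f_i-v_i)Z_i=\sum_iw_i'f_iZ_i\le\varepsilon'a\Big(W\sum_iw_iZ_i^2\Big)^{1/2},
$$

where $W=\sum_iw_i'$. If $W>0$, the first inequality in (8) yields $|Z(x)|\le2\Gamma\varepsilon'a\le a/8$. If $W=0$, the two objectives coincide and $Z=0$.

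The unit weights are also blind. So the same calculation bounds the change in the unweighted fit at $x$ by $2\Gamma(\varepsilon'a+\|v\|_2/\sqrt n)$. This is at most $a/2$ for large $n$.

Thus $|\Phi(Y)-\Phi(\tilde\xi)|\le a/2$. By (11), the prediction is at most $a/2$ with probability at least $\frac38(1-1/n)\ge\frac13$. Since $f(x)=a$, part 1 follows.

**Same-sample procedures.** Apply Lemma A.3 to the class of boxes. For a box $B$, let $\Pi_B$ be the projection onto the vectors $(Q_i\mathbf 1_B(X_i))_i$ with $\deg Q\le r$. Given the design, there are at most $(n+1)^{2p}$ such projections, each of bounded rank. A Gaussian union bound gives
$$\max_B\|\Pi_B\xi\|_2^2\le C\log n$$
with probability at least $1-1/n$. The rest of the argument is deterministic on these two events.

Let $x\in H_n$, and let $K$ be any box mixture of size at least $\ell$. Split $K_i=w_i'+w_i''$ according to whether the random box has at least $n_0$ points. Then $w'$ is blind, $\sum_iw_i''\le n_0$, and $W=\sum_iw_i'\ge\ell-n_0$.

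Put $V^2=\sum_iK_iQ_i^2$. Bound the signal under $w'$ by (8), the signal under $w''$ by (10), and the noise box by box. Cauchy–Schwarz gives

$$
\Big|\sum_iK_iY_iQ_i\Big|\le\big(\varepsilon'a\sqrt W+\sigma/4+C\sqrt{\log n}\big)V.\tag{12}
$$

Condition (3) says that $V^2\le2\sum_iK_iY_iQ_i$. Combining this with (8) and (12),

$$
|Q(x)|\le\frac{2\Gamma V}{\sqrt W}\le4\Gamma\varepsilon'a+C\sqrt{\frac{\log n}W}\le\frac a2,
$$

provided $\ell\ge C\delta_n^{-2}\log n$ with $C$ large. Convex combinations obey the same bound, which proves part 2.

**Weighted averages.** Use the second template, with any $\varepsilon'\in(\varepsilon,1)$. For oracle procedures, (8) with $Q=1$ gives directly
$$|\Phi(Y)-\Phi(\tilde\xi)|\le\varepsilon'a+\|v\|_2/\sqrt n.$$
For same-sample procedures, (12) with $Q=1$ bounds each average by $\varepsilon'a+C\sqrt{(\log n)/\ell}$. Both bounds can be made at most $(1+\varepsilon')a/2$. The arguments above then give an error of at least $(1-\varepsilon')a/2$. ∎

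### A.6 Geometry of sparse gradients

Define the mixed difference
$$\Delta_Df(x,y)=\sum_{E\subseteq D}(-1)^{|D\setminus E|}f(x_E,y_{E^c}).$$
Part (b) below adapts the classical argument that converts intersecting certificates into a decision tree (see Buhrman and de Wolf, 2002).

**Lemma A.4.** *Let $f$ be $C^1$ on a closed box, with an $s$-sparse gradient everywhere.*

*(a) $\Delta_Df=0$ whenever $|D|>s$.*

*(b) An adaptive algorithm determines $f(x)$ by reading a set $R(x)$ of at most $m$ coordinates. In particular, $f(y)=f(x)$ whenever $y$ agrees with $x$ on $R(x)$.*

*Proof.* (a) Use induction on $s$, the case $s=0$ being clear. It suffices to treat $D=E\cup\{j\}$ with $|E|=s$ and $j\notin E$. Let $w=\partial_jf$, and let $w_\tau=\operatorname{sgn}(w)(|w|-\tau)_+$ for $\tau>0$. We first show that $\Delta_Ew_\tau=0$ near each point. Near a zero of $w$ this holds because $w_\tau$ vanishes.

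Otherwise, take a box neighborhood on which $w\ne0$. Within it, each slice $f(t,\cdot)$ at $x_j=t$ has an $(s-1)$-sparse gradient, and so does any polynomial in $f(t,\cdot)$. Fix the vertices $z$ of a rectangle in the directions $E$.

If $f(t,z)=f(t,z')$ but $w(t,z)\ne w(t,z')$, then $t$ is an isolated zero of $f(\cdot,z)-f(\cdot,z')$. There are only countably many such $t$. For any other $t$, interpolation gives a polynomial $\chi$ with $w_\tau(t,z)=\chi(f(t,z))$ at all the vertices. The induction hypothesis gives $\Delta_Ew_\tau=0$, and continuity extends this to every $t$.

Mixed differences add when a rectangle is subdivided. By compactness, $\Delta_Ew_\tau=0$ on the whole box. Let $\tau\downarrow0$ and integrate in $x_j$.

(b) Choose $x^\circ$ whose gradient support $D$ has maximal size. If $D$ is empty, $f$ is constant. Near any point whose support is $D$, maximality forces the other partial derivatives to vanish, so $f$ depends locally only on the coordinates in $D$. The set where $\nabla f=\nabla f(x^\circ)$ is therefore open and closed in the fiber $\{y:y_D=x^\circ_D\}$. It is thus the whole fiber.

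Any two supports of maximal size must intersect. Otherwise their fibers would meet at a point with two different gradients. Hence, after reading the coordinates in $D$, the restricted function has gradient sparsity at most $|D|-1$. Repeating reads at most $s+(s-1)+\dots+1=m$ coordinates. ∎

### A.7 Proof of Theorem 6.2

Let $N=\lceil n^{1/(2\alpha+m)}\rceil$ and $h=1/N$, and divide $[0,1]$ into $N$ equal cells.

**Upper bound.** The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Iterating this fact, we can choose $u\in(0,h)^p$ so that the following hold for all $z,z'\in\{0,h,\ldots,1-h\}^p$ and all $j$:

- If $f(z+u)=f(z'+u)$, all derivatives through order $k$ agree at these two points.
- If $\partial_jf(z+u)=0$, the Taylor polynomial of degree $k$ at $z+u$ does not involve feature $j$.

Round $x$ to the point $x^\circ=z+u$ in its grid box, and run the algorithm of Lemma A.4(b) on $x^\circ$. This defines a tree with at most $N^m$ leaves.

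On a leaf $A$, both $f(x^\circ)$ and the coordinates of $x^\circ$ that were read are constant. The partial derivatives at $x^\circ$ in unread directions vanish. By the choice of $u$, the Taylor polynomial at $x^\circ$ is therefore a single polynomial $T_A$ throughout $A$. It involves at most $s$ features, and $|f-T_A|\le Ch^\alpha$ on $A$.

Fit $\hat Q$ by least squares in those features, subject to $\sup_A|Q|\le\sup_A|T_A|$. This constraint is an admissible penalty. Apply Chebyshev's inequality to the Gram matrix of an orthonormal polynomial basis on $A$. Except with probability $C/(n|A|)$,
$$\sum_{X_i\in A}Q_i^2\ge\frac n2\int_AQ^2\quad\text{for all }Q\text{ of degree at most }r.$$
On this event, comparing the objective at $\hat Q$ and at $T_A$ gives

$$
\int_A(\hat Q-T_A)^2\le\frac Cn\big\{\|\Pi_A\xi\|_2^2+N_n(A)h^{2\alpha}\big\}.
$$

Off the event, the integral is at most $C|A|$. Each leaf thus contributes at most $C(1/n+|A|h^{2\alpha})$ to the risk. The total is at most $C(N^m/n+h^{2\alpha})$, as required.

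**Lower bound.** We use a triangular version of the pointer function of Göös, Pitassi and Watson (2015), repeated periodically. For $s=2$, the geometry is related to the interlocking rods of Paterson and Yao (1992).

*Rules.* Arrange $m$ variables in columns of heights $s,s-1,\ldots,1$. A symbol is $0$, $1$, or a *pointer*, which lists one variable from each of the first $i-1$ columns for some $i\le s$. A rule for column $i$ requires that:

- one specified variable in column $i$ holds a specified pointer into the first $i-1$ columns;
- all other variables in column $i$ hold $1$;
- the $i-1$ listed variables hold $0$.

Each rule involves $s$ variables. Distinct rules for one column conflict there. Rules for different columns conflict because the later rule requires a zero in the earlier column.

Suppose the variables are read one at a time. An adversary answers $0$ for the last unread variable of a column, and $1$ otherwise. While some variable is unread, both outcomes remain possible. Completing the string without pointers satisfies no rule. Alternatively, give an unread variable a pointer, fill the rest of its column with ones, and point to a zero in each earlier column. Each earlier column either has a zero already or can be given one.

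*The function.* Label the $N$ cells cyclically with the symbols, of which there are $q$, say. Call the middle half of a cell its *core*. For each symbol, take a sum of identical smooth $[0,1]$-valued bumps, supported inside the cells with that label and equal to one on their cores.

For each rule, multiply the corresponding functions of its $s$ variables, and let $g$ be the sum over rules. The terms have disjoint supports. Hence $f=a(1+g)$ belongs to $\mathcal F_s$ for $a=c_0h^\alpha$ with $c_0$ small.

*Faithful queries.* Fix any tree. Call a side of a node *short* if its length is below $4qh$. On any other side, the cores of each symbol occupy a fraction at least $1/(4q)$. Put $\gamma=(4q)^{-m}$.

Send a uniform query down the tree, and regard each of the $m$ variables as read when its side first becomes short. Call the query *faithful* if every read coordinate lies in a core bearing the adversary's answer.

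Consider the root, or a node just after a read. Given this node and the read coordinates, the unread coordinates are independent and uniform on their sides. With probability at least $\gamma$, each lies in a core bearing the answer it would receive if read next. There are at most $m$ reads, so faithful queries have volume at least $\gamma^m$.

*Leaves with an unread variable.* Fix faithful values of the read coordinates. On the resulting slice of the leaf, $f=a$ on a fraction at least $\gamma$, and $f=2a$ on a fraction at least $\gamma$.

Given a polynomial $Q$, apply (5) to $Q-a$ on the half of the first set where $|Q-a|$ is smallest. Either the mean squared error on the slice is at least $ca^2$, or $|Q-a|\le a/2$ everywhere on it. In the latter case the second set gives mean squared error at least $\gamma a^2/4$.

*Leaves with all variables read.* Such a leaf $A$ has volume at most $(4qh)^m$. Thus $\mathbb E\sum_{X_i\in A}f_i^2\le Cc_0^2\le\sigma^2/16$ for small $c_0$. Jointly with the design, its responses are within $1/8$ in total variation of pure noise. As in (11), the fit at any $x\in A$ is nonpositive with probability at least $3/8$, whereas $f(x)\ge a$.

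Integrating over faithful queries gives risk at least $c\gamma^ma^2$, which has order $n^{-2\alpha/(2\alpha+m)}$. ∎

### A.8 Proof of Theorem 6.3

Let $h=1/N$ and $u_E(x)=\mathbb Ef(x_E,X_{E^c})$. By (A1), this is the regression function of $Y$ on $X_E$, and it inherits the smoothness of $f$.

*The heads.* On any grid box in at most $s$ features, $u_E$ is within $Ch^\alpha$ of a polynomial of degree $k$. Given $X_E$, the residual $Y-u_E(X)$ is centered and sub-Gaussian with variance proxy $L^2+\sigma^2$.

There are at most $(pN+1)^s$ such boxes, each of probability at least $h^s$. If $c$ is small, then $nh^s$ exceeds a large multiple of $\log(pn)$. On each box, take a polynomial basis that is orthonormal for the uniform law; it is bounded by a constant.

Apply Bernstein's inequality, the sub-Gaussian tail bound, and a union bound. With probability at least $1-1/n$, every normalized Gram matrix is at least half the identity, and every normalized residual score is at most $C\sqrt{\log(pn)/(nh^s)}\le Ch^\alpha$. The normal equations then give

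$$|\hat e_E-u_E(x)|\le Ch^\alpha\quad\text{for all }x\text{ and }|E|\le s.$$

*The signed combination.* By Möbius inversion,

$$u_R=\sum_{D\subseteq R}\sum_{E\subseteq D}(-1)^{|D\setminus E|}u_E .$$

The inner sum is $\mathbb E\Delta_Df(x,X)$, which vanishes for $|D|>s$ by Lemma A.4(a). For $|R|\le2m$, the number of terms depends only on $s$. Hence $|\hat u_R-u_R|\le\eta$ for all such $R$, where $\eta=Ch^\alpha$.

*Selection.* Let $R^*=R(x)$ be given by Lemma A.4(b). Then $u_R=f(x)$ for every $R\supseteq R^*$. The criterion in step 3 is at most $2\eta$ at $R^*$, and therefore also at $\hat R$. It follows that

$$
|\hat f(x)-f(x)|\le|\hat u_{\hat R}-\hat u_{\hat R\cup R^*}|+|\hat u_{\hat R\cup R^*}-f(x)|\le3\eta .
$$

*Signs.* Suppose $\alpha>1$. On the line through $x$ in direction $j$, interpolate $\hat f$ at $k+1$ consecutive grid points whose span contains $x_j$. The derivative of the interpolant at $x_j$ differs from $\partial_jf(x)$ by at most $C(\eta/h+h^{\alpha-1})\le\tau$, where $\tau=C'h^{\alpha-1}$.

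Let $\hat\beta_j(x)$ be this derivative if its magnitude exceeds $\tau$, and zero otherwise. Zero derivatives are then estimated by zero, and those of magnitude above $2\tau$ receive the correct sign. ∎

### A.9 Scope and limitations

The lower bounds are worst-case statements. The hard function changes with $n$, and the fraction of hard queries, although constant in $n$, is small when $p$ is large.

With our unoptimized constants, the bound of Theorem 6.1 for local linear fits exceeds $s$ only when $s$ is in the thousands. The bounds for trees and for weighted averages exceed $s$ for every $s\ge2$. We do not know whether the factor $\log s$ is necessary.

Theorem 6.1 does not cover same-sample neighborhoods below the stated size. It also does not cover nonmonotone similarities, such as oblique metrics or closeness of predicted responses.

Theorem 6.3 uses known $s$ and $\alpha$, independent uniform features, and exact gradient sparsity on the whole cube. Its sign threshold also uses upper bounds on $L$ and $\sigma$.
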